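\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\title[Sharp rates for extrapolated string averaging]{Generalized relaxation of string averaging operators: sharp polylogarithmic dependence on the number of strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex feasibility problem; relaxed cutter; string averaging; generalized relaxation; rate of convergence}
\subjclass[2020]{90C25; 47J25; 65K05}

\begin{document}
\begin{abstract}
Nikazad and Mirzapour proved weak convergence of a generalized relaxation of string averaging operators built from strictly relaxed cutters. The known linear rates for such methods guarantee one digit of accuracy in $O(\bar m/\omega)$ iterations, where $\bar m$ is the largest string length and $\omega$ the smallest weight. We show that $O(\log^{p-1}(2/\omega))$ iterations per digit suffice, after an initial $O(\log^{p}(2/\omega))$, when the operators are linearly regular and the solution set contains a ball. Here $p=\min\{\lfloor R^2/r^2\rfloor,\dim H\}$, where $r$ is the radius of the ball and $R\ge r$ bounds the distance from its center to the starting point. The smallest residual in $k$ iterations is $O(\exp(-ck^{1/p}))$, uniformly over all strings and weights. Both exponents are optimal whenever $R^2/r^2$ is not an integer. The results fail without extrapolation, without the ball, or without linear regularity. They extend to the projected algorithm and apply to metric and subgradient projections.
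\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the speed of a fixed point iteration for finding a common point of finitely many closed convex sets. In the string averaging scheme of Censor, Elfving and Herman \cite{CEH}, operators associated with the sets are composed along $E$ strings and the endpoints are averaged. The strings can be processed in parallel, but averaging has a price. If only one string moves the current point, its displacement is multiplied by its weight, typically $1/E$.

Generalized relaxation, or extrapolation, is meant to recover this loss by lengthening the step. It was used by Pierra \cite{Pierra} for simultaneous projections and by Cegielski and Censor \cite{CC} for compositions of cutters. Nikazad and Mirzapour \cite{NM} combined the two constructions in a step size function $\sigma_{\max}$ for strings of strictly relaxed cutters. Their main result, \cite[Theorem 3.7]{NM}, gives weak convergence for relaxation parameters in $[\varepsilon,2-\varepsilon]$ under a demi-closedness assumption.

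Linear convergence was obtained by Zhao, Ng, Li and Yao \cite{ZNLY} for extrapolated simultaneous methods. The work closest to ours is that of Bargetz, Kolobov, Reich and Zalas \cite{BKRZ}, who treated extrapolated string averaging for linearly regular cutters and linearly regular families of sets. Their a priori estimate requires of order $\bar m/\omega$ iterations per digit, where $\bar m$ is the largest string length and $\omega\le 1/E$ is the smallest weight. Later papers enlarge the range of relaxation parameters \cite{CRZ,CReZ} or the class of string structures \cite{BarC,CNR}. We know of no earlier estimate that removes the polynomial dependence on $1/\omega$ in the setting considered below.

Does extrapolation recover the loss caused by averaging? We show that it does, up to logarithms, for linearly regular operators whose solution set has an interior point. The algorithm is that of \cite{NM}, unchanged, and both its inner and outer relaxation parameters may equal $2$. The factor $\bar m$ disappears and $1/\omega$ is replaced by a power of $\log(2/\omega)$. We also determine this power. It counts the directions that can be nearly pairwise obtuse while all pointing towards a ball in the solution set. Our two assumptions are not needed for the weak convergence in \cite{NM}, but examples show that neither can be omitted from our result.

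Section \ref{pre} contains definitions and a geometric lemma. The convergence theorem is proved in Section \ref{main}. We compare it with earlier estimates and prove its sharpness in Section \ref{disc}, and treat the projected algorithm in Section \ref{const}. Section \ref{apl} verifies the assumptions for metric and subgradient projections.

\section{Preliminaries and Notations}\label{pre}
Let $H\ne\{0\}$ be a real Hilbert space. We write $B(z,r)$ for a closed ball and $P_C$ for the metric projection onto a closed convex set $C$.

\begin{definition}
Let $\alpha\in(0,2]$. An operator $S:H\to H$ with $\Fix S\neq\emptyset$ is an \emph{$\alpha$-relaxed cutter} if
\begin{equation}\label{cutter}
\langle Sx-x,w-x\rangle\ge\frac1\alpha\|Sx-x\|^2
\qquad(x\in H,\ w\in\Fix S).
\end{equation}
It is \emph{strictly relaxed} if $\alpha<2$, and a \emph{cutter} if $\alpha=1$.
\end{definition}
Such an operator satisfies $\|Sx-w\|\le\|x-w\|$ for $w\in\Fix S$, and $\Fix S$ is closed and convex; see \cite[Section 2.1]{Ceg}.

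\begin{definition}
The operator $S-Id$ is \emph{demi-closed at $0$} if $x^k\rightharpoonup x$ and $Sx^k-x^k\to0$ imply $Sx=x$. For $\delta\in(0,1]$, the operator $S$ is \emph{$\delta$-linearly regular} on $X\subset H$ if
\[
\|Sx-x\|\ge\delta\dist(x,\Fix S)\qquad(x\in X).
\]
\end{definition}

The next lemma is a variant of classical bounds for spherical codes; compare \cite{Rankin}.

\begin{lemma}\label{obtuse}
Let $v,v_1,\dots,v_q\in H$ have norm at most $1$. Let $\gamma>0$ and $0\le\xi<\gamma^2$. Suppose that $\langle v_a,v\rangle\ge\gamma$ for all $a$, and $\langle v_a,v_b\rangle\le\xi$ for $a\ne b$. Then $q\le(\gamma^2-\xi)^{-1}$ and $q\le\dim H$.
\end{lemma}
\begin{proof}
The first bound follows from $q^2\gamma^2\le\|\sum_a v_a\|^2\le q+q^2\xi$. For the second, suppose that $\sum_a c_av_a=0$. Put $w=\sum_a c_a^+v_a=\sum_a c_a^-v_a$ and $c^\pm=\sum_a c_a^\pm$. The two sums representing $w$ have disjoint supports, so
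\[
\gamma^2\max\{c^+,c^-\}^2\le\|w\|^2\le\xi c^+c^-.
\]
This forces $c^+=c^-=0$. Thus the $v_a$ are linearly independent.
\end{proof}

\section{Main result}\label{main}
We first recall the algorithm of \cite{NM}. We then estimate the length of its trajectory over intervals on which the residual is not halved, and show that such intervals can be nested at separated scales only a bounded number of times.

For $i\in I=\{1,\dots,m\}$, let $T_i$ be an $\alpha_i$-relaxed cutter with $\alpha_i\in(0,2]$. Put $C_i=\Fix T_i$ and assume that $C=\bigcap_{i\in I}C_i\ne\emptyset$.

\begin{definition}
Let $I^t=(i^t_1,\dots,i^t_{m_t})$, $t=1,\dots,E$, be strings of indices which cover $I$. Let $\omega_t>0$ and $\sum_t\omega_t=1$. Set
\[
U_t=T_{i^t_{m_t}}\cdots T_{i^t_1},\qquad
T=\sum_{t=1}^E\omega_tU_t,\qquad
\omega=\min_t\omega_t,\qquad \bar m=\max_t m_t.
\]
\end{definition}

For $x\in H$, let $u_t^0=x$, $u_t^j=T_{i^t_j}u_t^{j-1}$ and $y_t^j=u_t^j-u_t^{j-1}$. The displacement of the $t$-th string, the length of its path and its largest constraint distance are
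\[
D_t(x)=\|U_tx-x\|,\qquad
\Lambda_t(x)=\sum_{j=1}^{m_t}\|y_t^j\|,\qquad
e_t(x)=\max_{i\in I^t}\dist(x,C_i).
\]
We also put
\[
\Phi_t(x)=\sum_{j=1}^{m_t}\Big(\frac1{\alpha_{i^t_j}}-\frac12\Big)\|y_t^j\|^2+\frac12D_t(x)^2,
\]
and write $\Lambda=\sum_t\omega_t\Lambda_t$, $\Phi=\sum_t\omega_t\Phi_t$, $e=\max_te_t$ and $\rho(x)=\|Tx-x\|$. Convexity gives
\begin{equation}\label{basic}
\rho\le\Lambda,\qquad \rho^2\le\sum_t\omega_tD_t^2\le2\Phi.
\end{equation}
The step size function of \cite{NM}, in the form \cite[(4.3)]{NM}, is $\sigma_{\max}(x)=\Phi(x)/\rho(x)^2$ for $x\notin\Fix T$, and $\sigma_{\max}(x)=1$ otherwise.

\begin{algorithm}\label{alg}
\emph{Initialization:} Choose $x^0\in H$ and $\varepsilon\in(0,1)$.

\noindent\emph{Iterative Step:} Choose $\lambda_k\in[\varepsilon,2]$ and set
\[
x^{k+1}=x^k+\lambda_k\sigma_{\max}(x^k)(Tx^k-x^k).
\]
\end{algorithm}

We use the following two assumptions.
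\begin{itemize}
\item[(A)] There are $z\in H$ and $0<r\le R$ with $B(z,r)\subset C$ and $\|x^0-z\|\le R$.
\item[(B)] Every $T_i$ is $\delta$-linearly regular on $X=B(z,R)$.
\end{itemize}
Assumption (A) is in force through the proof of Theorem \ref{thm}. It implies that every $T_i$ maps $X$ into itself. We set
\[
\kappa=\frac Rr,\qquad p=\min\{\lfloor\kappa^2\rfloor,\dim H\}.
\]

For $w\in C$, the first inequality below is the basic estimate of \cite[Lemma 3.4]{NM}. We need it for infeasible $w$, because earlier iterates will serve as reference points.

\begin{lemma}\label{key}
For $x\in X$ and $w\in H$,
\begin{gather}
\langle Tx-x,w-x\rangle\ge\Phi(x)-\sum_t\omega_t\Lambda_t(x)e_t(w),\label{anyw}\\
\langle Tx-x,z-x\rangle\ge\Phi(x)+r\Lambda(x),\label{center}\\
\Lambda_t(x)\le\kappa D_t(x),\qquad \Lambda(x)\le\kappa\rho(x).\label{straight}
\end{gather}
If \textup{(B)} holds and $w\in X$, then
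\begin{gather}
e_t(w)\le\Lambda_t(w)/\delta,\label{reg}\\
\langle Tx-x,w-x\rangle\ge\Phi(x)-\frac{2\kappa^2}{\delta}\sqrt{\Phi(x)\Phi(w)}.\label{two}
\end{gather}
\end{lemma}
\begin{proof}
Fix $t$ and $j$, and write $i=i^t_j$, $u=u_t^{j-1}$, $y=y_t^j$. Apply \eqref{cutter} to $T_i$ at $u$, with the fixed points $P_{C_i}w$ and, if $y\ne0$, $z-ry/\|y\|$. This gives
\[
\langle y,w-u\rangle\ge\frac{\|y\|^2}{\alpha_i}-\|y\|e_t(w),\qquad
\langle y,z-u\rangle\ge\frac{\|y\|^2}{\alpha_i}+r\|y\|.
\]
Sum over $j$ and add the identity
\[
\sum_j\langle y_t^j,u_t^{j-1}-x\rangle=\frac12D_t(x)^2-\frac12\sum_j\|y_t^j\|^2.
\]
We obtain
\begin{align*}
\langle U_tx-x,w-x\rangle&\ge\Phi_t(x)-\Lambda_t(x)e_t(w),\\
\langle U_tx-x,z-x\rangle&\ge\Phi_t(x)+r\Lambda_t(x).
\end{align*}
Averaging proves \eqref{anyw} and \eqref{center}. Since $\Phi_t\ge0$ and $\|z-x\|\le R$, the Cauchy--Schwarz inequality gives \eqref{straight}.

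Under (B), since $u_t^{j-1}\in X$ and $\delta\le1$,
\[
\dist(x,C_i)\le\|x-u_t^{j-1}\|+\|y_t^j\|/\delta\le\Lambda_t(x)/\delta.
\]
As $x\in X$ is arbitrary, this is \eqref{reg}. Finally, \eqref{straight}, \eqref{reg} and \eqref{basic} yield
\[
\sum_t\omega_t\Lambda_t(x)e_t(w)\le\frac{\kappa^2}{\delta}\sum_t\omega_tD_t(x)D_t(w)
\le\frac{2\kappa^2}{\delta}\sqrt{\Phi(x)\Phi(w)},
\]
which proves \eqref{two}.
\end{proof}

Write $\rho_k=\rho(x^k)$, and let $s_k=\lambda_k\sigma_{\max}(x^k)\rho_k$ be the step length. If $\rho_k=0$, the sequence is constant from $k$ on. By an \emph{interval} we mean a finite set of consecutive indices at which $\rho_k>0$. We write $[j,n)=\{j,\dots,n-1\}$ and $s(J)=\sum_{k\in J}s_k$.

For $\rho_k>0$ consider the affine function
\[
h_k(w)=\frac{\langle Tx^k-x^k,w-x^k\rangle-\Phi(x^k)}{\rho_k}.
\]
Expanding the square and using $\lambda_k\le2$, we get
\begin{equation}\label{step}
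\|x^{k+1}-w\|^2\le\|x^k-w\|^2-2s_kh_k(w),\qquad \|x^{k+1}-x^k\|\le s_k.
\end{equation}
If $x^k\in X$, then $h_k(z)\ge r$ by \eqref{center} and \eqref{basic}. By induction all iterates lie in $X$, and
\begin{equation}\label{total}
\sum_{k\ge0}s_k\le\frac{R^2}{2r}=\frac{\kappa R}{2}.
\end{equation}
This is the familiar finite length property of sequences that are Fej\'er monotone with respect to a ball; see \cite[Chapter 5]{BC}. Summing \eqref{step} with $w=z$ over an interval also gives
\begin{equation}\label{cone}
\langle x^n-x^j,z-x^j\rangle\ge r\,s([j,n)).
\end{equation}
Moreover, $s_k\ge\varepsilon\Phi(x^k)/\rho_k\ge\varepsilon\sqrt{\Phi(x^k)/2}$, so \eqref{basic} implies
\begin{equation}\label{lower}
s_k\ge\frac\varepsilon2\rho_k,\qquad s_k\ge\frac{\varepsilon\sqrt\omega}{2}\max_tD_t(x^k).
\end{equation}
By \eqref{straight}, $\rho_k=0$ holds exactly when $x^k\in C$. In that case \eqref{lower} is trivial.

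The next proof moves a reference point towards the interior of $C$, a device that goes back to Gubin, Polyak and Raik \cite{GPR}.

\begin{lemma}\label{length}
Let $J$ be an interval with first index $j$, and let $a>0$. If $h_k(x^j)\ge-(a/r)h_k(z)$ for all $k\in J$, then $s(J)\le2\kappa^2a$. In particular, this holds if $h_k(x^j)\ge-a$ on $J$.
\end{lemma}
\begin{proof}
For $a\ge r$ use \eqref{total}. Otherwise let $\vartheta=2a/(a+r)<1$ and $w=(1-\vartheta)x^j+\vartheta z$. For $k\in J$,
\[
h_k(w)\ge\Big(\vartheta-(1-\vartheta)\frac ar\Big)h_k(z)=\frac ar\,h_k(z)\ge a.
\]
Hence \eqref{step} gives $2a\,s(J)\le\|x^j-w\|^2\le\vartheta^2R^2\le4\kappa^2a^2$.
\end{proof}

Call an interval with first index $j$ a \emph{run} if $\rho_k>\rho_j/2$ at all its indices. Put
\[
K=\frac{3\kappa^2}{\delta\varepsilon},\qquad M=4\kappa^4K^2.
\]

\begin{lemma}\label{run}
Assume \textup{(B)}, and let $J$ be a run with first index $j$. Then $s(J)\le Ms_j$. For each interval $J'=[l,n)\subset J$,
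\begin{equation}\label{angle}
\langle x^n-x^l,x^l-x^j\rangle\le K\,s(J')\sqrt{s_j\,s(J')}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\Phi(x^k)\le s_k\rho_k/\varepsilon$. Thus \eqref{two} gives, for $k\in J$,
\begin{equation}\label{past}
h_k(x^j)\ge-\frac{2\kappa^2}{\delta\varepsilon}\sqrt{s_js_k\,\rho_j/\rho_k}\ge-K\sqrt{s_js_k}.
\end{equation}
Lemma \ref{length} with $a=K\sqrt{s_j\,s(J)}$ yields $s(J)\le Ms_j$. Summing \eqref{step} over $J'$ with $w=x^j$ and using \eqref{past}, we obtain
\[
\|x^n-x^j\|^2-\|x^l-x^j\|^2\le2K\,s(J')\sqrt{s_j\,s(J')}.
\]
The left side is at least twice the left side of \eqref{angle}.
\end{proof}

Fix $\eta\in(0,1)$, depending only on $\kappa,\delta,\varepsilon$, so small that
\begin{equation}\label{eta}
\frac{(1-\eta)^2}{\kappa^2}-2K\sqrt\eta>\frac1{\lfloor\kappa^2\rfloor+1}.
\end{equation}
A \emph{chain} of length $q$ is a sequence of runs $J_1\supset\dots\supset J_q$, with first indices $j_1,\dots,j_q$, such that
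\[
s(J_1)\le\eta r,\qquad s(J_{a+1})\le\eta s_{j_a}\quad(1\le a<q).
\]

\begin{lemma}\label{chain}
Under \textup{(B)}, every chain has length at most $p$.
\end{lemma}
\begin{proof}
Since $\eta<1$, we have $j_1<\dots<j_q$. Put $j_{q+1}=j_q+1$ and
\[
\ell_a=s([j_a,j_{a+1})),\qquad v_a=\frac{x^{j_{a+1}}-x^{j_a}}{\ell_a}\qquad(1\le a\le q).
\]
Then $\ell_a\ge s_{j_a}$ and $\|v_a\|\le1$. By \eqref{cone},
\[
\langle v_a,z-x^{j_1}\rangle\ge r-\|x^{j_a}-x^{j_1}\|\ge(1-\eta)r.
\]
Let $a<b$. Both $[j_b,j_{b+1})$ and $[j_{a+1},j_b)$ lie in $J_{a+1}$. Hence $\ell_b\le\eta s_{j_a}$ and $\|x^{j_b}-x^{j_{a+1}}\|\le\eta s_{j_a}$. Applying \eqref{angle} to the run $J_a$, we find
\[
\ell_a\langle v_b,v_a\rangle
=\langle v_b,x^{j_b}-x^{j_a}\rangle-\langle v_b,x^{j_b}-x^{j_{a+1}}\rangle
\le(K\sqrt\eta+\eta)s_{j_a}.
\]
Thus $\langle v_a,v_b\rangle\le2K\sqrt\eta$. Use Lemma \ref{obtuse} with $v=(z-x^{j_1})/R$, $\gamma=(1-\eta)/\kappa$ and $\xi=2K\sqrt\eta$. By \eqref{eta}, it gives $q\le p$.
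\end{proof}

\begin{theorem}\label{thm}
Let $\alpha_i\in(0,2]$ and $\lambda_k\in[\varepsilon,2]$, and assume \textup{(A)}.
\begin{itemize}
\item[(a)] The sequence generated by Algorithm \ref{alg} converges in norm to a point $x^*$, and
\[
\sum_{k\ge0}\max_t\|U_tx^k-x^k\|\le\frac{\kappa R}{\varepsilon\sqrt\omega}.
\]
If $T-Id$, or every $U_t-Id$, or every $T_i-Id$ is demi-closed at $0$, then $x^*\in C$.
\end{itemize}
If \textup{(B)} holds, then $x^*\in C$, and there is $c>0$, depending only on $\kappa$, $\delta$ and $\varepsilon$, such that for all $k\ge0$:
\begin{itemize}
\item[(b)] $\displaystyle\|x^k-x^*\|\le\frac{\kappa R}2\Big(1-\frac{\varepsilon\delta\sqrt\omega}{4\kappa^3}\Big)^k$;
\item[(c)] $\displaystyle\min_{j\le k}\|Tx^j-x^j\|\le4R\exp(-ck^{1/p})$;
\item[(d)] $\displaystyle\|x^k-x^*\|\le\frac{8\kappa^3R}{\delta\omega}\exp\Big(-\frac{ck}{\log^{p-1}(2/\omega)}\Big)$.
\end{itemize}
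\end{theorem}
\begin{proof}
Put $L_k=\sum_{j\ge k}s_j$. By \eqref{step} and \eqref{total}, the limit $x^*\in X$ exists and $\|x^k-x^*\|\le L_k$. The bound in (a) follows from \eqref{total} and \eqref{lower}.

By \eqref{straight}, $\Lambda_t(x^k)\to0$ for every $t$. Thus all increments $y_t^j$ tend to $0$ and all intermediate points $u_t^j$ tend to $x^*$. The third demi-closedness condition gives $x^*\in C$ at once. The first two give $\rho(x^*)=0$, hence $\Lambda(x^*)=0$ by \eqref{straight}, and again $x^*\in C$.

Now assume (B). By \eqref{anyw} and \eqref{center}, $h_k(x^j)\ge-(e(x^j)/r)h_k(z)$ whenever $\rho_k>0$. Lemma \ref{length} therefore gives $L_j\le2\kappa^2e(x^j)$. From \eqref{reg}, \eqref{straight} and \eqref{lower},
\[
e(x^j)\le\frac{2\kappa}{\varepsilon\delta\sqrt\omega}\,s_j,\qquad
e(x^j)\le\frac{\kappa}{\delta\omega}\,\rho_j.
\]
In particular $e(x^j)\to0$, so $x^*\in C$. Furthermore,
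\begin{equation}\label{tail}
L_j\le\frac{4\kappa^3}{\varepsilon\delta\sqrt\omega}\,s_j,\qquad
L_j\le\frac{2\kappa^3}{\delta\omega}\,\rho_j.
\end{equation}
Since $L_{j+1}=L_j-s_j$, the first inequality and \eqref{total} prove (b).

For (c) and (d), fix $k$ and put $\mu=\min_{j\le k}\rho_j$. We may suppose that $\mu>0$. All intervals below are contained in $\{0,\dots,k\}$. We partition them in two ways.

\emph{Partition into runs.} Remove from an interval its longest initial run, and repeat. The residual at the first index is at least halved from one run to the next. Since $\mu\le\rho_j\le2R$, the number of runs is at most
\[
N_0=\log_2(4R/\mu).
\]
If $l$ belongs to a run with first index $j$, then \eqref{lower} and \eqref{tail} give
\[
\frac{\rho_j}2<\rho_l\le\frac{2L_j}{\varepsilon}\le\frac{4\kappa^3}{\varepsilon\delta\omega}\rho_j.
\]
A subinterval of a run is therefore partitioned into at most
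\[
N=\min\Big\{N_0,\ \log_2\frac{16\kappa^3}{\varepsilon\delta\omega}\Big\}
\]
runs. Note that $N_0\ge N\ge1$.

\emph{Partition by length.} Put $Q=M/\eta$, and let $s(J)\le Qb$ with $b>0$. Remove the longest, possibly empty, initial segment $J'$ with $s(J')\le b$. Then remove the next index, if there is one, and repeat. A segment and the following index together have length greater than $b$. Hence $J$ is partitioned into at most $Q$ single indices and at most $Q+1$ intervals $J'$ with $s(J')\le b$.

Let $n_q$ be the largest cardinality of the last run in a chain of length $q$, with $n_q=0$ if there is no such chain. Lemma \ref{chain} gives $n_{p+1}=0$. Let $J$ be the last run of a chain of length $q$, with first index $j$. By Lemma \ref{run} we can partition $J$ by length with $b=\eta s_j$. Partition each of the resulting intervals $J'$ into runs. Every one of these runs extends the chain, so
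\[
n_q\le Q+(Q+1)Nn_{q+1}.
\]
Thus $n_p+1\le Q+1$ and $n_q+1\le(Q+1)N(n_{q+1}+1)$, whence
\[
n_1+1\le(Q+1)^pN^{p-1}.
\]
By \eqref{total}, $s(\{0,\dots,k\})\le Mr$. The same two partitions, with $b=\eta r$, give $k+1\le Q+(Q+1)N_0n_1$. Consequently
\begin{equation}\label{count}
k\le(Q+1)^{p+1}N_0N^{p-1}.
\end{equation}

Recall that $\mu=4R\,2^{-N_0}$ and $p\le\kappa^2$. Using $N\le N_0$ in \eqref{count} proves (c). Using instead $N\le\log_2(16\kappa^3/(\varepsilon\delta\omega))$ gives
\[
\mu\le4R\exp\big(-ck/\log^{p-1}(2/\omega)\big).
\]
Since $L_j$ is nonincreasing, \eqref{tail} implies $\|x^k-x^*\|\le2\kappa^3\mu/(\delta\omega)$. This proves (d).
\end{proof}

\begin{remark}\label{needed}
The following examples show what Theorem \ref{thm}(d) depends on. Each has two strings of length one, with weights $1-\omega$ and $\omega<1/2$, and $\alpha_i=1$.

(i) \emph{Extrapolation.} In $\mathbb R$, use the projections onto $(-\infty,1]$ and $(-\infty,0]$, and let $x^0=1$. Then (A) and (B) hold with $\delta=1$ and any $\kappa>1$. If $\sigma_{\max}$ is replaced by $1$, then $x^k\ge(1-2\omega)^k$ for all choices of $\lambda_j\in[0,2]$. Taking $\omega=1/(4k)$ also gives $\min_{j\le k}\rho_j\ge1/(8k)$, so (c) fails as well.

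(ii) \emph{The interior point.} In $\mathbb R^2$, use the projections onto $\{x_1=0\}$ and $\{x_2\le0\}$, with $\lambda_k=1$. Here $\dist(x,C)\le\sqrt2\,e(x)$. If $x_2>0$ and $(1-\omega)x_1^2=\omega x_2^2$, then $\sigma_{\max}(x)=2$, and the next iterate is $(1-2\omega)(-x_1,x_2)$. The error is therefore multiplied by exactly $1-2\omega$ at every step.

(iii) \emph{Linear regularity.} In $\mathbb R$, use the continuous cutters $T_1x=x-\min\{(x^+)^2,x^+\}$ and $T_2=P_{(-\infty,-1]}$, with $\lambda_k=1$ and $x^0=1/4$. Assumption (A) holds. For $(8\omega)^{1/4}\le x\le1/4$, the step length is
\[
\frac{(1-\omega)x^4+\omega(1+x)^2}{(1-\omega)x^2+\omega(1+x)}\le x^2+\frac{8\omega}{x^2}\le2x^2.
\]
Thus $1/x^k$ grows by at most $4$ per step in this range. At least of order $\omega^{-1/4}$ steps pass before the distance to $C$ drops below $1$.
\end{remark}

\subsection{Error reduction}\label{disc}
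The estimate in the proof of \cite[Theorem 3.7]{NM} gives $\min_{j\le k}\rho_j=O(\bar m\,k^{-1/2})$. Under (A), the classical bound \eqref{total} improves this to $O(1/k)$. Theorem \ref{thm}(c) gives decay faster than every power of $k$, with constants independent of the strings and the weights.

For the distance to $C$, \cite[Theorem 3.1]{BKRZ} guarantees a contraction factor $1-c'\omega/\bar m$, where $c'$ depends on the regularity constants and the relaxation parameter. That result does not need an interior point, and by Remark \ref{needed}(ii) its order in $\omega$ is correct in its own setting. Under (A) and (B), Theorem \ref{thm}(d) gives $\|x^k-x^*\|\le\zeta R$, for $\zeta\in(0,1)$, after
\[
O\Big(\log^{p-1}\frac2\omega\;\log\frac2{\omega\zeta}\Big)
\quad\text{iterations, in place of}\quad
O\Big(\frac{\bar m}{\omega}\log\frac2\zeta\Big).
\]
If $R<\sqrt2\,r$, then $p=1$ and the linear convergence factor in (d) does not depend on the strings or the weights at all. The constant supplied by \eqref{count} is very small when $\kappa$ is large. In that case the explicit bound (b), which already replaces $\bar m/\omega$ by $\omega^{-1/2}$, is more informative for moderate $\omega$.

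We next show that the exponent $p$ cannot be lowered.

\begin{theorem}\label{sharp}
Let $p\ge2$ be an integer, $\kappa>\sqrt p$ and $\varepsilon\in(0,1)$. There are half-spaces $C_1,\dots,C_p\subset\mathbb R^p$ and a point $x^0$ satisfying \textup{(A)} with $R/r=\kappa$, and a constant $c_0>0$, with the following property. For every sufficiently small $\omega>0$, there are weights with minimum $\omega$ and parameters $\lambda_k\in\{\varepsilon,2-\varepsilon\}$ such that Algorithm \ref{alg}, with $U_i=T_i=P_{C_i}$ and $\alpha_i=1$, satisfies
\[
\dist(x^k,C)\ge\frac1{c_0}\exp\Big(-\frac{c_0k}{\log^{p-1}(2/\omega)}\Big)\qquad(k\ge0).
\]
\end{theorem}
\begin{proof}
With rapidly decreasing weights, an iteration is close to a relaxed projection onto the first violated half-space. We construct a slow sequence of such projections and then show that the algorithm follows it. Constants in this proof depend only on $p,\kappa,\varepsilon$.

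\emph{Step 1: the sets.} For a small $\beta>0$, choose a basis of unit vectors $a_1,\dots,a_p$ with $\langle a_i,a_j\rangle=-\beta$ for $i\ne j$. Put $g_i(x)=\langle a_i,x\rangle$ and $C_i=\{g_i\le0\}$. Define
\[
\gamma_i=\frac{\beta}{1-(i-2)\beta},\qquad
b_i=a_i+\gamma_i\sum_{j<i}a_j,\qquad f_i(x)=\langle b_i,x\rangle.
\]
Then $b_i\perp a_j$ for $j<i$, and $\|b_i\|^2=\langle b_i,a_i\rangle=1-(i-1)\beta\gamma_i$. Since $f_p\le0$ on $C$, we have $\dist(x,C)\ge f_p(x)$.

Take $x^0=b_p/\|b_p\|^2$. For $t>0$, the ball with center $z=-t\sum_ia_i$ and radius $r=t(1-(p-1)\beta)$ lies in $C$, and
\[
\|z\|^2/r^2=p/(1-(p-1)\beta).
\]
Hence (A) holds with $R=\kappa r$ if $\beta$ is small and then $t$ is large.

\emph{Step 2: model steps.} A \emph{model step} of index $i$ is the linear nonexpansive map
\[
S_{i,\lambda}x=x-\lambda g_i(x)a_i,\qquad\lambda\in\{\varepsilon,2-\varepsilon\}.
\]
It has \emph{margin} $\mu>0$ at $x$ if $g_i(x)\ge\mu$ and $g_j(x)\le-\mu$ for $j<i$. Model steps of index less than $i$ preserve $f_i$.

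Put $\theta=1-\varepsilon$, $\bar\theta=(1+\theta)/2$ and $\xi=\beta\varepsilon/2$. Call $x$ \emph{$i$-clean} if
\[
f_i(x)\ne0,\qquad -\xi|f_i(x)|\le g_j(x)\le0\quad(j<i).
\]
At such a point, $0\le g_i-f_i\le p\gamma_i\xi|f_i|$. We require $\beta\le1/3$ and $p\gamma_i\le1/2$, so that $f_i\le g_i\le f_i+|f_i|/2$.

Suppose that $x$ is $i$-clean and $f=f_i(x)>0$. Then $f_i(S_{i,\lambda}x)/f=1-\lambda+O(\beta)$, uniformly in $x$. We fix $\beta$ so small that
\begin{equation}\label{factor}
\theta/2\le|f_i(S_{i,\lambda}x)|/f\le\bar\theta,
\end{equation}
where $f_i(S_{i,\lambda}x)$ is positive for $\lambda=\varepsilon$ and negative for $\lambda=2-\varepsilon$. With $u'=\beta\lambda g_i(x)$ we also have
\begin{equation}\label{restart}
\beta\varepsilon f\le u'\le f,\qquad g_j(S_{i,\lambda}x)=g_j(x)+u'\in[u'/2,u']\quad(j<i).
\end{equation}

Let $A=8/(\beta\varepsilon\theta)$, and let $n$ be an integer so large that $4\bar\theta^{\,n}\le\xi\theta$.

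\emph{Claim.} Let $0\le i<p$ and $u>0$. Suppose that $g_j(x)\in[u/2,u]$ for $j\le i$. Then there is a sequence of $(n+1)^i-1$ model steps starting at $x$, with indices at most $i$ and margin $A^{-in}u$, whose endpoint satisfies
\[
-2\bar\theta^{\,n}u\le g_j\le-A^{-in}u\qquad(j\le i).
\]

For $i=0$ there is nothing to prove. Assume the claim for $i-1$. Initially $f_i\in[u/2,3u/2]$, so an application of the claim for $i-1$ leads to an $i$-clean point with the same value of $f_i$.

From an $i$-clean point with $f_i=f>0$, define a \emph{round} to be one step $S_{i,\lambda}$ followed by the sequence that the claim for $i-1$ supplies for the number $u'$ in \eqref{restart}. A round has $(n+1)^{i-1}$ steps. At its end, $-2\bar\theta^{\,n}f\le g_j<0$ for $j<i$. By \eqref{factor} and the choice of $n$, the endpoint is again $i$-clean.

Perform $n-1$ rounds with $\lambda=\varepsilon$ and then one with $\lambda=2-\varepsilon$. The total number of steps is
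\[
(n+1)^{i-1}-1+n(n+1)^{i-1}=(n+1)^i-1.
\]
At the end we have
\[
-\tfrac32\bar\theta^{\,n}u\le f_i\le-\tfrac12(\theta/2)^nu,\qquad f_i\le g_i\le f_i/2,
\]
and $g_j\ge-\xi|f_i|$ for $j<i$. This gives the lower bounds in the claim. All the numbers $u'$, and all values of $|g_i|$ at the beginning or end of a round, are at least $\beta\varepsilon(\theta/2)^nu/4\ge A^{-n}u$. With the induction hypothesis, this gives the margins and the upper bounds. The claim follows.

\emph{Step 3: the algorithm.} Put $\mu=A^{-pn}$. Take weights $\omega_i$ proportional to $\tau^i$, where $0<\tau\le\mu^4$. Let $x$ be a $p$-clean iterate with $f_p(x)>0$; the point $x^0$ is one. The iteration is positively homogeneous, so we may normalize $f_p(x)=1$. Then $|g_j(x)|\le2$ for all $j$, and so $\|x\|\le M_0$ for a constant $M_0$. The same bound holds for all later iterates, by \eqref{anyw} and \eqref{step} with $w=0\in C$.

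Consider the model round of index $p$ starting at $x$ with $\lambda=\varepsilon$. All its steps after the first have margin $\mu$. Run Algorithm \ref{alg} from $x$ with the relaxation parameters of this round. If an iterate $y$ satisfies
\begin{equation}\label{dominant}
g_j(y)\le0\quad(j<i),\qquad g_i(y)\ge\mu/2,
\end{equation}
then its successor is
\[
y-\lambda\frac{\sum_j\omega_jg_j^+(y)^2}{\|\sum_j\omega_jg_j^+(y)a_j\|^2}\sum_j\omega_jg_j^+(y)a_j
=y-\lambda g_i(y)(1+\nu)\frac{a_i+v}{\|a_i+v\|^2},
\]
where $0\le\nu\le4pM_0^2\tau/\mu^2$ and $\|v\|\le2pM_0\tau/\mu$. For large $n$, this successor differs from $S_{i,\lambda}y$ by at most $M_1\mu^2$, with a constant $M_1$.

Take $n$ so large that $M_1(n+1)^{p-1}\mu^2\le\mu/2$. Condition \eqref{dominant} holds at $x$ with $i=p$. Model steps are nonexpansive, so errors accumulate at most additively. By induction, the iterates stay within $\mu/2$ of the model points throughout the round, and the margins ensure \eqref{dominant} at every step.

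On the model round $f_p\ge\theta/2$, and at its end $-2\bar\theta^{\,n}\le g_j\le-\mu$ for $j<p$. For large $n$, the iterates therefore satisfy $f_p\ge\theta/4$ throughout the round, and the last one is $p$-clean. Repeating the construction from that iterate, and using $f_p(x^0)=1$, we obtain
\[
\dist(x^k,C)\ge f_p(x^k)\ge(\theta/4)^{1+k/(n+1)^{p-1}}\qquad(k\ge0).
\]

Finally, given a small $\omega$, choose $\tau\in(0,1)$ with $\tau^p/\sum_{i=1}^p\tau^i=\omega$, and put $n=\lfloor\log(1/\tau)/(4p\log A)\rfloor$. Then $\tau\le\mu^4$. Since $\tau^{p-1}\le p\omega$, the integer $n$ is at least a positive constant times $\log(2/\omega)$. The theorem follows.
\end{proof}

\begin{remark}
Theorem \ref{sharp} shows that the power $p-1$ in Theorem \ref{thm}(d) is optimal whenever $\kappa^2$ is not an integer and $p\ge2$. For large $k$, take $\omega=\exp(-k^{1/p})$ and use \eqref{tail}. The same example then gives $\min_{j\le k}\rho_j\ge\exp(-c_1k^{1/p})$ with a constant $c_1$, so the exponent in (c) is optimal too. For $p=1$, one half-space and $\lambda_k=\varepsilon$ already give exactly linear convergence.

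Unequal weights are not essential. If $1/\tau$ is an integer, repeat $C_i$ exactly $\tau^{i-p}$ times. This gives the same iteration with $E=1/\omega$ equally weighted strings.
\end{remark}

\subsection{Constraints}\label{const}
Let $\Omega\subset H$ be closed and convex. It may have empty interior, so it can represent equality constraints. The following is \cite[Algorithm 3.10]{NM} with variable relaxation parameters.

\begin{algorithm}\label{palg}
\emph{Initialization:} Choose $x^0\in\Omega$ and $\varepsilon\in(0,1)$.

\noindent\emph{Iterative Step:} Choose $\lambda_k\in[\varepsilon,2]$ and set
\[
x^{k+1}=P_\Omega\big(x^k+\lambda_k\sigma_{\max}(x^k)(Tx^k-x^k)\big).
\]
\end{algorithm}

\begin{theorem}\label{pthm}
Suppose that \textup{(A)} holds with $z\in\Omega$. Then all statements of Theorem \ref{thm} hold for Algorithm \ref{palg}, with the same constants, and $x^*\in\Omega$.
\end{theorem}
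\begin{proof}
Keep the definitions of $s_k$ and $h_k$. Since $P_\Omega$ is nonexpansive and $x^k\in\Omega$, both inequalities in \eqref{step} remain valid for $w\in\Omega$. The proofs leading to Theorem \ref{thm} use the update rule only through \eqref{step}, with $w$ on a segment joining $z$ to an iterate. All these points belong to $\Omega$.
\end{proof}

\section{Applications}\label{apl}
We verify (A) and (B) for two standard classes of operators. In both cases the constants do not depend on the number of constraints.

\subsection{Projection methods}
Let $T_i=Id+\alpha_i(P_{C_i}-Id)$ with $0<\alpha\le\alpha_i\le2$. Then $\|T_ix-x\|=\alpha_i\dist(x,C_i)$, so (B) holds with $\delta=\min\{1,\alpha\}$. Theorem \ref{thm} therefore applies to any finite family of closed convex sets whose intersection has an interior point.

In particular, it covers strictly feasible systems of linear inequalities whose rows are divided into blocks, with a sequential sweep through each block. For $m$ strings of length one, equal weights and $\alpha_i=1$, Algorithm \ref{alg} is the extrapolated parallel projection method originating in \cite{Pierra}. It reaches $\|x^k-x^*\|\le\zeta R$ within
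\[
O\big(\log^{p-1}(2m)\,\log(2m/\zeta)\big)
\]
iterations, with a constant depending only on $R/r$ and $\varepsilon$.

\subsection{Subgradient projection}
Let $g_i:H\to\mathbb R$ be continuous and convex, and let $C_i=\{g_i\le0\}$. Select $g_i'(x)\in\partial g_i(x)$ and put
\[
T_ix=x-\alpha_i\frac{g_i(x)}{\|g_i'(x)\|^2}\,g_i'(x)\quad\text{if }g_i(x)>0,
\]
and $T_ix=x$ otherwise. For $0<\alpha\le\alpha_i\le2$, the subgradient inequality shows that $T_i$ is an $\alpha_i$-relaxed cutter.

Assume the Slater condition $g_i(z)\le-\gamma<0$ for all $i$. Let $x^0\in B(z,R)$, and suppose that all subgradients on this ball have norm at most $G$, where we may take $G\ge\gamma/R$. Such a bound always exists in finite dimension. Then $B(z,\gamma/G)\subset C$, so (A) holds with $\kappa=GR/\gamma$.

Let $x\in B(z,R)$ and $g_i(x)>0$. By convexity, the point $x+\frac{g_i(x)}{g_i(x)+\gamma}(z-x)$ lies in $C_i$. Hence
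\[
\dist(x,C_i)\le\frac R\gamma\,g_i(x)\le\frac\kappa\alpha\|T_ix-x\|,
\]
and (B) holds with $\delta=\min\{1,\alpha/\kappa\}$.

The subgradient experiments in \cite[Table 2]{NM} use $E=2,4,5,10,20$ strings. They report $85,170,212,430,868$ iterations without extrapolation, and $36,31,36,28,28$ with it. Theorem \ref{thm} and Remark \ref{needed}(i) prove a contrast of this kind for problems with a Slater point, although our constants are too crude to predict the reported numbers.

\section{Conclusion}
For linearly regular relaxed cutters whose common fixed point set contains a ball, generalized relaxation reduces the number of iterations per digit from order $\bar m/\omega$ to order $\log^{p-1}(2/\omega)$. It also gives a residual bound that is uniform over all strings and weights. The exponent $p$ depends only on $R/r$ and the dimension, and it is optimal unless $R^2/r^2$ is an integer. We have not determined the exact order at these integer values. Our lower bound uses a specially chosen sequence of relaxation parameters, so it remains open whether a particular choice, such as $\lambda_k=1$ with metric projections, has a smaller exponent.

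\end{document}
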